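# Down-Neighborhood Optimality under Node-Differential Privacy: Maximum Degree Is Easy, Counting High-Degree Nodes Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Under node-differential privacy (node-DP), a mechanism is down-neighborhood optimal if its error is comparable to the change caused by deleting $\rho=\mathrm{polylog}(N)$ of the $N$ nodes. The generic mechanisms with this guarantee take super-polynomial time. We ask whether such time is necessary for the two statistics behind the N2E framework of Hu, Ding and Dong: the maximum degree and the number of nodes of degree at least $\tau$.

For the maximum degree it is not. We give a polynomial-time pure-DP mechanism with the optimal radius $\rho=O(\log\deg(G)/\varepsilon)$, an exponential improvement over N2E. For the number of high-degree nodes it is, and we determine the trade-off. Time $N^{O(t)}$ achieves radius $\tilde O(N^{1/t})$. Time $N^t$ forces radius $N^{\Omega(1/t)}$ under the Strongish Planted Clique Hypothesis, and $N^{\Omega(1/t^2)}$ under the randomized Exponential Time Hypothesis. These lower bounds hold for every constant $\varepsilon$, every $\delta=o(1)$, and success probability $2/3$.

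## 1 Introduction

Node-DP hides a node together with all of its edges. One new node can be adjacent to everyone, so worst-case error bounds are useless for most graph queries. The usual remedy is to judge a mechanism on each graph $G$ separately, against the change in the answer when at most $\rho$ nodes are deleted from $G$ [8, 11]. We call $\rho$ the *radius*. A mechanism that meets this benchmark with polylogarithmic radius is regarded as optimal.

Hu, Ding and Dong [14] use this benchmark to analyze N2E, a reduction from node-DP to edge-DP. Their framework rests on two statistics. One is the maximum degree $\deg(G)$. The other is $N_\tau(G)$, the number of nodes of degree at least $\tau$, which is also one point of the cumulative degree distribution. Both take linear time to compute, and both can be released with error $O(1/\varepsilon)$ under edge-DP.

Under node-DP, the shifted inverse mechanism [11] is optimal for both, but it searches over sets of deleted nodes. N2E avoids this search with a linear program (LP). It proves its clipping bias optimal, but not its total error. For the maximum degree, its guarantee translates to a radius of $\tilde O(\deg(G))$. Two obstacles stand in the way of doing better.

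**Challenge 1. The benchmark can be zero.** If a graph consists of $\rho+1$ equal disjoint stars, no $\rho$ deletions change its maximum degree. An optimal mechanism must then answer exactly. However, the number of deletions needed to lower the maximum degree is NP-hard even to approximate [3].

**Challenge 2. Deletions act together.** A few nodes may jointly push many degrees below $\tau$, although no proper subset of them has much effect. A private mechanism has to hide such a group when one exists. An optimal mechanism has to be accurate when none does.

**Problem Statement.** *What is the smallest radius that a polynomial-time node-DP mechanism can achieve for $\deg(G)$ and for $N_\tau(G)$?*

### 1.1 Our Results

The two statistics behave very differently, as Table 1 shows.

| Query | Unbounded time | Previous polynomial time | Our mechanism | Lower bound |
|---|---|---|---|---|
| $D=\deg(G)$ | $O(\log D)$ | $\tilde O(D)$ [14] | $O(\log D)$ | $\Omega(\log D)$ |
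| $D=\deg(G)$, failure probability $\beta$ | $O(\log D+\log\frac1\beta)$ | – | $O(\log D\cdot\log\frac1\beta)$ | matching in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ |
| $N_\tau(G)$ | $O(\log N)$ | none known to us | $\tilde O(N^{1/t})$ in time $N^{O(t)}$ | $N^{\Omega(1/t)}$ in time $N^t$ (conditional) |

*Table 1. Radius for constant $\varepsilon$. All our mechanisms satisfy pure node-DP.*

For **Challenge 1**, we strengthen one constraint of the N2E program. Our mechanism returns a value between $\deg(G-S)$ and $\deg(G)$ for some set $S$ of $O(\log\deg(G)/\varepsilon)$ nodes (Theorem 4.3). Rounding the LP costs one logarithm and private selection costs another. We show that at constant confidence they do not multiply. The resulting radius is optimal even among pure-DP mechanisms with unlimited time (Theorem 5.1).

For **Challenge 2**, we give a hierarchy of LPs whose $t$-th level achieves radius $\tilde O(N^{1/t})$ (Theorem 4.6). It covers $\sum_v f(\deg(v))$ for every nondecreasing, polynomially bounded, integer-valued $f$ with $f(0)=0$. We then prove that the exponent $\Theta(1/t)$ is the best possible for $N_\tau$, assuming the Strongish Planted Clique Hypothesis (Theorem 5.3). The randomized Exponential Time Hypothesis gives the weaker exponent $\Omega(1/t^2)$.

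Either hypothesis rules out an optimal polynomial-time mechanism for $N_\tau$. In particular, no efficient reduction from node-DP to edge-DP can turn the Laplace mechanism for this query into an optimal one.

## 2 Related Work

Efficient node-DP mechanisms for degree statistics are usually analyzed relative to a degree bound. This includes Lipschitz extensions [7, 16, 21] and projections [3, 15], most recently the stable projection of Aden-Ali et al. [1]. Such guarantees do not imply a small radius, since the benchmark can be far below the degree.

Down-neighborhood guarantees are developed in [8, 11], and are related to inverse sensitivity [2]. Replacing a deletion distance by a relaxation of low sensitivity is an established idea [5, 11, 13, 14]. The LP that we strengthen appears in [3, 14]. Our hierarchy is a fragment of the Sherali–Adams hierarchy [22], and its rounding is in the spirit of the Kleitman–Winston container argument [17].

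Linder et al. [19] prove query lower bounds for privatizing black-box functions. These do not apply to an explicit statistic. Georgiev and Hopkins [12] derive computational gaps from the robustness of private mechanisms that have very small failure probability, and Theorem 5.1(2) uses their argument.

Theorem 5.3 needs a different argument, because it allows failure probability $1/3$. Its gap instances come from Lin's biclique reduction [18] and the randomized graph products of Manurangsi, Rubinstein and Schramm [20]. The new step is Lemma 5.2, which hides many random bits in the edges of a few nodes without knowing which nodes they are.

## 3 Preliminaries

### 3.1 Notation

Graphs $G=(V,E)$ are simple and undirected, with $N=|V|$. We write $\Gamma(v)$ for the neighbors of $v$, and $G-S$ for the graph with the nodes of $S$ deleted. We set $(x)_+=\max(x,0)$, and $\log$ has base $2$. Running times are expectations, and a Laplace sample costs one step.

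All our queries take nonnegative integer values and satisfy $Q(G-S)\le Q(G)$. Define

$$Q_\rho(G)=\min_{|S|\le\rho}Q(G-S),\qquad \mathrm{DS}_\rho(G)=Q(G)-Q_\rho(G).$$

### 3.2 Differential Privacy and Optimality

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-node-DP if $\Pr[\mathcal M(G)\in O]\le e^\varepsilon\Pr[\mathcal M(G')\in O]+\delta$ for every event $O$, whenever one of $G,G'$ is the other with one node deleted. We omit $\delta$ when it is zero. Iterating the definition gives *group privacy*: for $|S|\le s$,

$$\Pr[\mathcal M(G)\in O]\le e^{s\varepsilon}\big(\Pr[\mathcal M(G-S)\in O]+s\delta\big).\tag{1}$$

**Definition 3.1.** A mechanism has *radius* $\rho$ and *ratio* $c$ if, on every graph $G$, it satisfies $|\mathcal M(G)-Q(G)|\le c\cdot\mathrm{DS}_\rho(G)$ with probability at least $2/3$.

Polylogarithmic radius and constant ratio give optimality in the sense of [14, Section 3.4]. Conversely, a mechanism that is $(\rho,c)$-down neighborhood optimal in that sense has radius $\rho$ and ratio $c$, because it must compete with the constant mechanism that outputs $Q(G)$. Our upper bounds give the stronger guarantee $Q_\rho(G)\le\mathcal M(G)\le Q(G)$.

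### 3.3 The Sparse Vector Technique

A *score family* for $Q$ is a sequence of functions $L_0,L_1,\dots\ge0$ with two properties:

1. **Vanishing:** $L_y(G)=0$ whenever $y\ge Q(G)$.
2. **Bounded sensitivity:** $|L_y(G)-L_y(G-v)|\le1$ for all $y$, $G$ and $v$.

As in [9, 14], we scan the scores with the sparse vector technique (SVT).

> **Algorithm 1: SVT scan**
>
> **Input:** graph $G$, score family $(L_y)$, privacy budget $\varepsilon$, and $\beta\in(0,1)$.
>
> 1. Set $\theta=\ln(3/\beta)$ and draw $\nu\sim\mathrm{Lap}(2/\varepsilon)$.
> 2. For $y=0,1,2,\dots$, draw $\nu_y\sim\mathrm{Lap}(4/\varepsilon)$, and return $y$ if $L_y(G)+\nu_y\le6\theta/\varepsilon+\nu$.

**Lemma 3.2.** *Algorithm 1 is $\varepsilon$-node-DP and examines at most $Q(G)+4$ scores in expectation. For every integer $y_0\le Q(G)$, its output lies outside $[y_0,Q(G)]$ with probability at most*

$$\frac\beta2+\frac9{\beta^2}\sum_{y<y_0}e^{-\varepsilon L_y(G)/4}.$$

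*Proof.* Privacy is that of AboveThreshold [10, Theorem 3.23], applied to the sensitivity-one queries $-L_y$.

Given $\nu$, each step with $y\ge Q(G)$ stops with probability at least $\frac12e^{-\varepsilon|\nu|/4}$. Since $\mathbb E\,e^{\varepsilon|\nu|/4}=2$, there are at most four such steps in expectation.

Except with probability $\beta/3+\beta/6$, we have $|\nu|\le2\theta/\varepsilon$ and $\nu_{Q(G)}\le4\theta/\varepsilon$. The scan then stops no later than $Q(G)$. Stopping at $y$ requires $\nu_y\le8\theta/\varepsilon-L_y(G)$, which has probability at most $e^{2\theta-\varepsilon L_y(G)/4}$. A union bound over $y<y_0$ finishes the proof. ∎

### 3.4 Hardness Assumptions

We use the following three statements.

- **Dominating set** [6]. For all large constants $\Delta$, the domination number of graphs of maximum degree at most $\Delta$ is NP-hard to approximate within a factor $\ln\Delta-O(\ln\ln\Delta)$. We use the gap form of this result.
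- **Randomized Exponential Time Hypothesis (ETH).** For some $\eta>0$, 3-SAT on $n$ variables has no randomized $O(2^{\eta n})$-time algorithm. By the standard reduction [4], there is then an $a>0$ such that, for every large constant $k$, $k$-Clique on $n$ vertices has no randomized $O(n^{ak})$-time algorithm.
- **Strongish Planted Clique Hypothesis** [20]. We use it in the following form. For some constants $\kappa\in(0,1/2)$ and $a>0$, no randomized $n^{a\log n}$-time algorithm distinguishes $G(n,1/2)$ from $G(n,1/2)$ with a planted $\lceil n^\kappa\rceil$-clique, with success probability $2/3$ on each.

## 4 Methodology

### 4.1 Strawman and Roadmap

The ideal score is the deletion distance $\min\{|S|:Q(G-S)\le y\}$. With it, Lemma 3.2 gives radius $O(\log((Q(G)+2)/\beta)/\varepsilon)$, which is essentially the guarantee of [11]. If $\mathrm P=\mathrm{NP}$, this score is efficiently computable, so our running-time lower bounds must be conditional.

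For the maximum degree, N2E relaxes the score to

$$\min\Big\{\sum_vx_v:\ x\in[0,1]^V,\ \sum_{u\in\Gamma(v)}(1-x_u-x_v)_+\le y\ \text{ for all }v\Big\}.$$

This is too weak for an exact answer. Take $m$ disjoint stars with $y+1\ge2$ leaves each. Assigning $1/(y+1)$ to every center is feasible and costs $m/(y+1)$, while $m$ deletions are really needed.

We therefore need relaxations that keep sensitivity one and can be rounded without changing the target $y$. Section 4.2 gives one for the maximum degree, and Section 4.3 gives a hierarchy for degree sums. Rounding appears only in the analysis, so it does not have to be private.

### 4.2 Maximum Degree Estimation

In the star example, a partly deleted center keeps its whole degree allowance. We let the allowance shrink with the node. Define $L_y(G)$ as the minimum of $\sum_vx_v$ over $x\in[0,1]^V$ subject to

$$\sum_{u\in\Gamma(v)}(1-x_u-x_v)_+\le y\,(1-x_v)\qquad\text{for all }v\in V.\tag{2}$$

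With one auxiliary variable per edge, this is an LP.

**Lemma 4.1.** *The functions $L_y$ form a score family for $\deg(\cdot)$.*

*Proof.* We check the two properties.

1. **Vanishing.** If $y\ge\deg(G)$, then $x=0$ is feasible.
2. **Bounded sensitivity.** A solution for $G$ restricts to one for $G-w$, because only nonnegative terms leave the left side of (2). A solution for $G-w$ extends to $G$ by $x_w=1$, because all new terms are zero. Hence $L_y(G-w)\le L_y(G)\le L_y(G-w)+1$. ∎

Rounding to degree exactly $y$ loses a factor $\log\deg(G)$, as in set cover. The loss falls quickly if we tolerate a slightly larger degree. In the rest of this subsection, $D=\deg(G)$ and $\Lambda=\ln(3D+3)$.

**Lemma 4.2.** *For all integers $y\ge0$ and $b\ge1$, there is a set $S$ with*

$$\deg(G-S)<y+b\qquad\text{and}\qquad|S|\le(5+16\Lambda/b)\,L_y(G).$$

*Proof.* Let $x$ be optimal, with value $L$. Put $\lambda=4+16\Lambda/b$ and $H=\{v:\lambda x_v\ge1\}$. Sample every node $v$ independently with probability $\min(1,\lambda x_v)$. All of $H$ is sampled.

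Call $v\notin H$ *heavy* if it has $y+r_v$ neighbors outside $H$, where $r_v\ge b$. For a heavy $v$, constraint (2) gives

$$m_v:=\sum_{u\in\Gamma(v)\setminus H}x_u\ \ge\ r_v(1-x_v)\ \ge\ r_v/2.$$

Since $\sum_vm_v\le DL$, there are at most $2DL$ heavy nodes.

The number of sampled nodes in $\Gamma(v)\setminus H$ has mean $\lambda m_v\ge2r_v$. Say that a heavy $v$ *fails* if this number is below $r_v$. By the Chernoff bound, this has probability at most $e^{-\lambda m_v/8}\le e^{-\lambda b/16}\le e^{-\Lambda}$.

Let $S$ consist of the sampled nodes and the failing nodes. Then $\mathbb E|S|\le\lambda L+2DLe^{-\Lambda}\le(\lambda+1)L$. In $G-S$, heavy nodes have degree at most $y$, and all other nodes have degree below $y+b$. Some outcome therefore meets both requirements. ∎

Using only $b=1$, together with a uniform bound on the SVT noise, would give radius $O(\log^2D/\varepsilon)$. We save a logarithm because only the few candidates just below the acceptable interval suffer the full rounding loss. All other candidates have much larger scores.

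**Theorem 4.3.** *With the scores defined by (2), Algorithm 1 is $\varepsilon$-node-DP and runs in polynomial time. With probability at least $1-\beta$, its output $y$ satisfies*

$$\min_{|S|\le\rho}\deg(G-S)\le y\le\deg(G),\qquad\text{where }\ \rho=\frac{512}\varepsilon\,\ln(3\deg(G)+3)\,\ln\frac3\beta.$$

*Proof.* Privacy and running time follow from Lemmas 3.2 and 4.1.

Let $y_0$ be the left end of the interval, and let $y=y_0-b$ with $1\le b\le y_0$. The set given by Lemma 4.2 brings the maximum degree below $y_0$, so it has more than $\rho$ nodes. As $\rho=512\Lambda\theta/\varepsilon$, we get

$$\frac{\varepsilon L_y(G)}4\ \ge\ \frac\varepsilon4\min\Big(\frac\rho{10},\frac{\rho b}{32\Lambda}\Big)\ \ge\ \min(12\Lambda\theta,\ 4\theta b).$$

Since $\Lambda,\theta\ge1$,

$$\sum_{y<y_0}e^{-\varepsilon L_y(G)/4}\le De^{-12\Lambda\theta}+\sum_{b\ge1}e^{-4\theta b}\le3e^{-4\theta}=\frac{\beta^4}{27}.$$

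By Lemma 3.2, the failure probability is at most $\beta/2+\beta^2/3<\beta$. ∎

### 4.3 Degree Sums

Let $Q(G)=\sum_vf(\deg(v))$, where $f$ is nondecreasing, integer-valued, polynomially bounded and efficiently computable, with $f(0)=0$. The indicator of $\{d:d\ge\tau\}$, for $\tau\ge1$, gives $N_\tau$.

An *item* is a pair $i=(u,d)$ with $1\le d\le\deg(u)$. Its weight is $\omega_i=f(d)-f(d-1)$ and its demand is $r_i=\deg(u)-d+1$. A set $S$ *removes* $i$ if $u\in S$ or $|S\cap\Gamma(u)|\ge r_i$. Then $Q(G-S)$ is the total weight of the items that $S$ does not remove.

Our relaxation tracks groups of up to $t\ge2$ deleted nodes. Its variables are indexed by sequences $F$ of at most $t$ nodes, with repetition allowed. We write $Fv$ for $F$ followed by $v$. A nonnegative vector $(p_F)$ has *budget* $j$ if, whenever $|F|<t$,

$$p_{Fv}\le p_F\ \text{ for all }v,\qquad\sum_vp_{Fv}\le j\,p_F.$$

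The program has a vector $z$ and one vector $p^i$ per item, all of budget $j$:

$$\mathrm{LP}_j(G)=\min\sum_{i=(u,d)}\omega_i\,(1-z_u-p^i_\emptyset)_+$$

subject to $z_\emptyset=1$, to $p^i\le z$ coordinatewise, and to

$$\sum_{v\in\Gamma(u)}(p^i_F-p^i_{Fv})\le(d-1)\,p^i_F\qquad\text{for all }i=(u,d)\text{ and }|F|<t.\tag{3}$$

In an integral solution, $z_F$ says that all nodes of $F$ are deleted. The variable $p^i_F$ says in addition that $u$ keeps fewer than $d$ neighbors. The value $\mathrm{LP}_j(G)$ is nonincreasing in $j$, and our score is

$$L_y(G)=\min\{j\in\mathbb Z_{\ge0}:\mathrm{LP}_j(G)\le y\}.\tag{4}$$

**Lemma 4.4.** *The functions (4) take values in $\{0,\dots,N\}$ and form a score family for $Q$.*

*Proof.* Taking $z\equiv1$ and $p^i\equiv0$ shows that $\mathrm{LP}_N(G)=0$. It remains to check the two properties.

1. **Vanishing.** Set every variable except $z_\emptyset$ to zero. This shows $\mathrm{LP}_0(G)\le Q(G)$.

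2. **Bounded sensitivity.** It suffices to prove
$$\mathrm{LP}_{j+1}(G)\le\mathrm{LP}_j(G-w)\le\mathrm{LP}_j(G).$$

   For the right inequality, restrict a solution to the items of $G-w$ and the sequences that avoid $w$. This drops only nonnegative terms from the objective and from the left sides of the constraints.

   For the left inequality, take a solution for $G-w$. Extend each vector $p$ to $\hat p$, where $\hat p_F$ is the value of $p$ on $F$ with all copies of $w$ erased. Then $\hat p_{Fw}=\hat p_F$. So $\hat p$ has budget $j+1$, and the term $v=w$ in (3) is zero. The old items thus remain feasible at the same cost.

   There are two kinds of new items. An item $(w,d)$ receives the zero vector, and costs nothing because $\hat z_w=1$. An item $(u,\deg_G(u))$ with $u\in\Gamma(w)$ receives $\hat z$, and costs nothing because $\hat z_\emptyset=1$. It satisfies (3), since at most $\deg_G(u)-1$ terms are nonzero and each is at most $\hat z_F$. ∎

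The difficulty in rounding is that an item may demand far more than $t$ deletions, while the LP sees only $t$ at a time. We first delete greedily every node that serves many items. An item that survives must rely on some other node, and that node serves few items. Conditioning on it shrinks the set of relevant items by a factor of about $N^{1/t}$, so $t$ rounds suffice.

**Lemma 4.5.** *Let $j\ge1$ and $y\ge0$ be integers with $\mathrm{LP}_j(G)\le y$. Then some set $S$ satisfies $Q(G-S)\le y$ and*

$$|S|\le j\,(Nj+1)^{1/t}\,\big\lceil(t+1)\,j^{t-1}\ln(Q(G)+1)\big\rceil.$$

*Proof.* Fix an optimal solution. Write $Q=Q(G)$ and $K=(Nj+1)^{1/t}$. Constraint (3) is equivalent to

$$\sum_{v\in\Gamma(u)}p^i_{Fv}\ge r_i\,p^i_F.\tag{5}$$

Together with the budget, this forces $p^i_\emptyset=0$ whenever $r_i>j$.

*Step 1: small deletion sets.* We define item sets $W_F$ for $|F|\le t$ and node sets $C_F$ for $|F|<t$. Let $W_\emptyset$ contain the items of demand at most $j$. There are at most $Nj$ of them.

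Given $W_F$ with $|F|<t$, start from $C_F=\emptyset$. Call an item $i=(u,d)\in W_F$ *open* if $|C_F\cap\Gamma(u)|<r_i$, and say that the nodes of $\Gamma(u)$ *serve* it. While some node outside $C_F$ serves more than $|W_F|/K$ open items, add that node to $C_F$. Each addition lowers the total unmet demand by more than $|W_F|/K$. This demand starts at no more than $j|W_F|$, so $|C_F|\le jK$.

When the loop ends, let $W_{Fv}$ be the set of open items served by $v$ if $v\notin C_F$, and let it be empty otherwise. Then $|W_{Fv}|\le|W_F|/K$. Since $K^t>Nj$, the set $W_F$ is empty when $|F|=t$.

*Step 2: these sets account for the LP solution.* We claim that for every $F$ and every $i\in W_F$,

$$p^i_F\le\sum\big\{z_{F'}:\ F\text{ is a prefix of }F',\ |F'|<t,\ C_{F'}\text{ removes }i\big\}.\tag{6}$$

We use downward induction on $|F|$. The claim is vacuous for $|F|=t$. If $C_F$ removes $i$, it follows from $p^i_F\le z_F$.

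Otherwise $i=(u,d)$ is open when the loop ends. At most $r_i-1$ terms of (5) have $v\in C_F$, and each is at most $p^i_F$. Hence

$$p^i_F\le\sum_{v\in\Gamma(u)\setminus C_F}p^i_{Fv}.$$

Every $v$ in this sum has $i\in W_{Fv}$, so the induction hypothesis applies. Different nodes $v$ contribute disjoint families of sequences $F'$. This proves (6).

*Step 3: sampling.* Give each set $C_F$ mass $z_F$, and each singleton $\{u\}$ mass $z_u$. By the budget constraints, the total mass $Z$ satisfies

$$1\le Z\le\sum_{h<t}j^h+j\le(t+1)j^{t-1}.$$

The sets that remove $i=(u,d)$ have total mass at least $\mu_i=z_u+p^i_\emptyset$. This follows from (6) if $r_i\le j$, and from $p^i_\emptyset=0$ otherwise.

Draw $\lceil Z\ln(Q+1)\rceil$ sets independently, in proportion to mass, and let $S$ be their union. Its size obeys the stated bound. Item $i$ survives with probability at most

$$(Q+1)^{-\mu_i}\le(1-\mu_i)_++\frac1{Q+1},$$

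where the inequality follows from convexity for $\mu_i\le1$ and is immediate otherwise. Thus $\mathbb E\,Q(G-S)\le y+Q/(Q+1)<y+1$. Since $Q(G-S)$ is an integer, some outcome has $Q(G-S)\le y$. ∎

**Theorem 4.6.** *Fix $t\ge2$ and let $\varepsilon\le1$. With the scores (4), Algorithm 1 is $\varepsilon$-node-DP and runs in time $N^{O(t)}$. With probability at least $1-\beta$, its output lies in $[Q_\rho(G),Q(G)]$, where*

$$\rho=O\Big(N^{1/t}\Big(\frac1\varepsilon\log\frac{N+2}\beta\Big)^{t+2}\Big).$$

*Proof.* Privacy follows from Lemmas 3.2 and 4.4. All scores are determined by $\mathrm{LP}_0,\dots,\mathrm{LP}_N$, each of which has size $N^{O(t)}$. The scan has polynomial expected length.

Let $j=\lceil\frac4\varepsilon\ln(18(Q(G)+1)/\beta^3)\rceil$, and let $\rho$ be the bound of Lemma 4.5 for this $j$. It has the stated order. If $y<Q_\rho(G)$, that lemma gives $\mathrm{LP}_j(G)>y$, and so $L_y(G)>j$. By Lemma 3.2, the failure probability is at most $\beta/2+9\beta^{-2}Q(G)e^{-\varepsilon j/4}\le\beta$. ∎

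## 5 Lower Bounds

### 5.1 Maximum Degree Estimation

Theorem 4.3 is tight in two senses. At constant confidence, a standard packing argument shows that more time does not help. At high confidence, unlimited time replaces the product of the two logarithms by their sum, but polynomial time cannot.

**Theorem 5.1.** *Fix $\varepsilon>0$, and consider $\varepsilon$-node-DP mechanisms for $Q=\deg(\cdot)$. Accuracy is required only on graphs of maximum degree at most $D$.*

1. *A mechanism with integer radius $\rho$ and any ratio has $\rho+1\ge\ln(2D/3)/\varepsilon$.*
2. *Let $D$ be a large enough constant. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no mechanism runs in time $\mathrm{poly}(N,\log\frac1\beta)$ and, given any $\beta\le1/4$, returns a value in $[Q_\rho(G),Q(G)]$ with probability at least $1-\beta$ for $\rho=\ln D\cdot\ln(1/\beta)/(4\varepsilon)$.*

*Proof.* (1) Take $\rho+1$ centers, each with its own pool of $D$ nodes. For $1\le y\le D$, let $G_y$ join each center to $y$ nodes of its pool. Any $\rho$ deletions leave one star intact, so $\mathrm{DS}_\rho(G_y)=0$. The mechanism must therefore output $y$ with probability at least $2/3$.

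Deleting the centers turns every $G_y$ into the same graph. By (1), each of the $D$ values has probability at least $\frac23e^{-\varepsilon(\rho+1)}$ on that graph. These probabilities sum to at most one.

(2) Let $J$ have maximum degree at most $D-2$. By Section 3.4, it is NP-hard to tell whether its domination number is at most $k$ or exceeds $\frac k2\ln D$. Taking disjoint copies, we may assume $\varepsilon k\ge\ln4$.

For each vertex $h$ of $J$, create nodes $a_h$ and $b_h$. Join $b_h$ to $a_{h'}$ for every $h'$ in the closed neighborhood of $h$. Then attach new leaves to $b_h$ until its degree is $D$. In the resulting graph $G$, only the nodes $b_h$ have degree $D$.

Deleting the nodes $a_h$ of a dominating set lowers the maximum degree. Conversely, any deletion set that lowers it yields a dominating set of no greater size, by mapping $a_h$, $b_h$ and the new leaves of $b_h$ to $h$.

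Run the mechanism with $\beta=e^{-\varepsilon k}/4$, so that $\rho\le\frac k2\ln D$. If the domination number exceeds $\frac k2\ln D$, the output is $D$ with probability at least $3/4$. If it is at most $k$, then at most $k$ deletions give a graph on which $D$ is an incorrect output. By (1), the output on $G$ is then $D$ with probability at most $e^{\varepsilon k}\beta=1/4$. ∎

### 5.2 Counting High-Degree Nodes

We now allow the mechanism to receive $\tau$ and a public bound $\widehat N\ge N$. Call it a *$(t,\gamma)$-mechanism* for $N_\tau$ if, for all $\tau$ and all large $\widehat N$:

- it is $(\varepsilon,\delta)$-node-DP, where $\varepsilon$ is a constant and $\delta=\delta(\widehat N)\to0$;
- it runs in time $O(\widehat N^t)$;
- its radius and ratio are at most $\widehat N^\gamma$.

We will use such a mechanism to detect whether some $s$ nodes of a bipartite graph have many common neighbors, where $s$ is a constant. The idea is to make $N_\tau$ a sum of random bits, many of which become invisible when those $s$ nodes are deleted. A private mechanism cannot then estimate the sum well.

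> **Algorithm 2: Hiding bits in a bipartite graph**
>
> **Input:** a bipartite graph $H$ with sides $A$ and $B$, and an integer $s\ge1$.
>
> 1. Set $\tau=|A|+|B|+2$. Give each $b\in B$ its own ordered pool of $\tau+s$ new nodes.
> 2. Keep each edge of $H$ independently with probability $1/2$. Let $d_b$ be the number of kept edges at $b$.
> 3. For each $b\in B$, draw an independent fair bit $\sigma_b$. Join $b$ to the first $\tau-1+s\sigma_b-d_b$ nodes of its pool.
> 4. Return the resulting graph $G$.

The graph has $N=|A|+|B|(\tau+s+1)$ nodes. Node $b$ has degree $\tau-1+s\sigma_b$, and all nodes outside $B$ have degree below $\tau$. Hence $N_\tau(G)=\sum_b\sigma_b$.

**Lemma 5.2.** *Run a $(t,\gamma)$-mechanism $\mathcal M$ on $G$ with $\widehat N=N$. Let $\rho=N^\gamma$, let $R\ge0$, and put $\alpha=\rho(\rho+R)$. Let $P$ be the probability that $|\mathcal M(G)-N_\tau(G)|\le\alpha$.*

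1. ***Sparse case.*** *Suppose that for every $X\subseteq A$ with $|X|\le\rho$, at most $R$ nodes of $B$ have $s$ or more $H$-neighbors in $X$. Then $P\ge2/3$.*
2. ***Dense case.*** *Suppose that some $s$ nodes of $A$ have at least $T$ common neighbors in $H$. Then*

$$P\le e^{s\varepsilon}\Big(\frac{2^{s+2}}T+(2\alpha+1)\sqrt{\frac{2^{s+1}}T}+s\delta\Big).$$

*Proof.* (1) Delete at most $\rho$ nodes of $G$. A node $b$ with $\sigma_b=1$ leaves the count only if we delete $b$, a node of its pool, or at least $s$ of its neighbors in $A$. The first two cases affect at most $\rho$ nodes $b$ in total, and the third affects at most $R$. So $\mathrm{DS}_\rho(G)\le\rho+R$ for every outcome $G$. The ratio is at most $\rho$, which gives the claim.

(2) Let $S$ be the set of $s$ nodes, and let $B_0$ be its set of common neighbors in $H$. Let $k_b$ be the number of kept edges between $b$ and $S$, and put $e_b=s\sigma_b-k_b$. The graph $G-S$ is determined by the numbers $e_b$ and the kept edges that avoid $S$.

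Call $b$ *hidden* if $b\in B_0$ and $e_b=0$. For $b\in B_0$, this happens exactly when $(\sigma_b,k_b)$ is $(0,0)$ or $(1,s)$. Both outcomes have probability $2^{-s-1}$. The number $m$ of hidden nodes is therefore binomial with parameters $|B_0|$ and $2^{-s}$. By Chebyshev's inequality, $m\ge2^{-s-1}T$ except with probability $2^{s+2}/T$.

Condition on the kept edges that avoid $S$, on all $e_b$, and on the bits of the nodes that are not hidden. This fixes $G-S$. The bits of the hidden nodes remain independent and fair, so $N_\tau(G)$ is a constant plus a $\mathrm{Bin}(m,1/2)$ variable. It takes each value with probability at most $1/\sqrt m$, independently of $\mathcal M(G-S)$. Hence

$$\Pr\big[|\mathcal M(G-S)-N_\tau(G)|\le\alpha\big]\le\frac{2^{s+2}}T+(2\alpha+1)\sqrt{\frac{2^{s+1}}T}.$$

For each fixed $G$, apply (1) to the interval $[N_\tau(G)-\alpha,\,N_\tau(G)+\alpha]$. Averaging over $G$ gives the bound. ∎

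If $\alpha=o(\sqrt T)$, then $P=o(1)$ in the dense case. We know $N_\tau(G)$, so we can observe whether the mechanism was accurate. A constant number of independent trials, each cut off at a large constant multiple of the expected time, distinguishes the two cases with probability $0.9$. It remains to supply hard instances $H$.

**Theorem 5.3.** *Each of the following holds for all $t\ge1$ and all constant $\varepsilon>0$, with a constant $\gamma_0>0$ that depends only on the hypothesis.*

1. *Under randomized ETH, there is no $(t,\gamma_0/t^2)$-mechanism for $N_\tau$.*
2. *Under the Strongish Planted Clique Hypothesis, there is no $(t,\gamma_0/t)$-mechanism for $N_\tau$.*

*Proof.* (1) Fix $k\ge3$, and suppose there is a $(t,\gamma)$-mechanism with $\gamma=1/(7(k+2)^2)$. We decide whether an $n$-vertex graph $J$ has a $k$-clique.

Put $s=\binom k2$. Let $A$ be the edge set of $J$, padded with isolated nodes to size $n^2$. Let $B$ consist of $n$ independent random vertex sets, each containing every vertex independently with probability $q=1/\lceil n^{1/(k+1)}\rceil$. Join an edge of $J$ to each set that contains both its endpoints. Algorithm 2 then gives $N=\Theta(n^3)$.

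*If $J$ has a $k$-clique*, the number of sets containing it is binomial with mean $nq^k=\Omega(n^{1/(k+1)})$. With probability $1-o(1)$, the dense case holds with $T=\Omega(n^{1/(k+1)})$.

*If $J$ has no $k$-clique*, any $s$ edges have at least $k+1$ endpoints. A fixed set of $k+1$ vertices lies in $x$ or more members of $B$ with probability at most $(nq^{k+1})^x/x!\le1/x!$. For $x=\lceil\log n\rceil$ this is $n^{-\omega(1)}$. So with probability $1-o(1)$, no set of $k+1$ vertices lies in $x$ members. Since $\rho$ edges have at most $2\rho$ endpoints, the sparse case holds with $R=(2\rho)^{k+1}\lceil\log n\rceil$.

Now $\alpha=O(n^{3\gamma(k+2)}\log n)=o(n^{1/(2k+2)})=o(\sqrt T)$. We have thus decided $k$-Clique in randomized time $O(n^{3t+1})$. This contradicts ETH for some $k=O(t)$, and for that $k$ we have $\gamma=\Omega(1/t^2)$.

(2) Let $\kappa$ and $a$ be as in the hypothesis, and let $J$ be the $n$-vertex input. Set

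$$s=\Big\lceil\frac{7(2t+1)}{\kappa a}\Big\rceil,\qquad g=\lceil3\log n\rceil,\qquad\ell=\Big\lceil\frac{2g}{\kappa s}\Big\rceil,\qquad U=n^\ell.$$

Suppose there is a $(t,\gamma)$-mechanism with $\gamma=\kappa/(5(s+1))=\Omega(1/t)$.

Let $A$ consist of $\lceil U^{1-\kappa}\log n\rceil$ independent uniform $\ell$-tuples of vertices. Let $B$ consist of all $U$ tuples. Join a member of $A$ to a member of $B$ if every entry of the first is adjacent in $J$ to every entry of the second. Algorithm 2 then gives $N=\Theta(U^2)$.

*If a clique is planted*, the number of members of $A$ inside it is binomial with mean at least $\log n$. With probability $1-o(1)$ there are at least $s$ of them. These $s$ tuples use $O(\log n)$ vertices, and every tuple of other clique vertices is a common neighbor. The dense case holds with $T=(n^\kappa/2)^\ell=U^{\kappa-o(1)}$.

*If $J\sim G(n,1/2)$*, two events hold with probability $1-o(1)$.

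- Any $s$ members of $A$ together contain more than $g$ distinct vertices. Since $g\le\kappa s\ell/2$, this fails with probability at most
$$|A|^s\,n^g\,(g/n)^{s\ell}\le(2\log n)^s\,(g\,n^{-\kappa/2})^{s\ell}=o(1).$$
- No two disjoint sets of $g$ vertices are completely joined in $J$. This fails with probability at most $n^{2g}2^{-g^2}\le n^{-g}$.

On these events, any $s$ members of $A$ have fewer than $g^\ell=U^{o(1)}$ common neighbors in $B$. The sparse case therefore holds with $R=\rho^sg^\ell$.

Now $\alpha\le U^{2\gamma(s+1)+o(1)}=U^{2\kappa/5+o(1)}=o(\sqrt T)$, so we can detect the planted clique. For large $n$ we have $\ell\le7\log n/(\kappa s)$. The total time is at most $U^{2t+1}\le n^{a\log n}$, contradicting the hypothesis. ∎

## 6 Application

**Maximum degree estimation.** N2E states its guarantee in edge distance, and Theorem 4.3 implies a guarantee of that form. Let $S$ be the set in the theorem, and delete the edges incident to $S$ one at a time. Each step lowers the maximum degree by at most one. At constant confidence, our output therefore equals $\deg(G')$ for some $G'$ within $O(\deg(G)\log(\deg(G)+2)/\varepsilon)$ edge deletions of $G$. This matches the leading term of [14], removes its $1/\varepsilon^2$ terms, and holds under pure DP.

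**Degree quantiles.** The $k$-th largest degree is at most $y$ exactly when $N_{y+1}(G)\le k-1$. Use as the $y$-th score the value (4) for the query $N_{y+1}$ with target $k-1$. Lemmas 4.4 and 4.5 apply to each of these scores. The proof of Theorem 4.6 then gives the same radius and running time for the $k$-th largest degree, for every public $k$.

**Degree distribution.** Theorems 4.6 and 5.3 determine the cost of releasing one point of the cumulative degree distribution. Under the Strongish Planted Clique Hypothesis, the best radius achievable with constant ratio in time $N^t$ is $N^{\Theta(1/t)}$ for all large $t$. Allowing approximate DP, a larger constant $\varepsilon$, or ratio $N^{o(1)}$ does not change this conclusion.

## 7 Future Work

Our matching lower bound for $N_\tau$ rests on an average-case hypothesis. Under ETH alone, a gap remains between the exponents $1/t^2$ and $1/t$. The hard instances also use a threshold $\tau$ that grows polynomially with $N$, and we do not know the best efficient radius for constant $\tau$.

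## References

[1] I. Aden-Ali, A. Sealfon, A. Smith, T. Steinke, J. Ullman. Node differential privacy via node-stable graph projections. arXiv:2611.33672, 2026.

[2] H. Asi, J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. NeurIPS 2020.

[3] J. Blocki, A. Blum, A. Datta, O. Sheffet. Differentially private data analysis of social networks via restricted sensitivity. ITCS 2013.

[4] J. Chen, X. Huang, I. Kanj, G. Xia. Strong computational lower bounds via parameterized complexity. JCSS, 2006.

[5] S. Chen, S. Zhou. Recursive mechanism: towards node differential privacy and unrestricted joins. SIGMOD 2013.

[6] M. Chlebík, J. Chlebíková. Approximation hardness of dominating set problems in bounded degree graphs. Information and Computation, 2008.

[7] W.-Y. Day, N. Li, M. Lyu. Publishing graph degree distribution with node differential privacy. SIGMOD 2016.

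[8] W. Dong, J. Fang, K. Yi, Y. Tao, A. Machanavajjhala. R2T: instance-optimal truncation for differentially private query evaluation with foreign keys. SIGMOD 2022.

[9] W. Dong, K. Yi. Universal private estimators. PODS 2023.

[10] C. Dwork, A. Roth. The algorithmic foundations of differential privacy. Foundations and Trends in Theoretical Computer Science, 2014.

[11] J. Fang, W. Dong, K. Yi. Shifted inverse: a general mechanism for monotonic functions under user differential privacy. CCS 2022.

[12] K. Georgiev, S. Hopkins. Privacy induces robustness: information-computation gaps and sparse mean estimation. NeurIPS 2022.

[13] S. Hopkins, G. Kamath, M. Majid. Efficient mean estimation with pure differential privacy via a sum-of-squares exponential mechanism. STOC 2022.

[14] Y. Hu, H. Ding, W. Dong. N2E: a general framework to reduce node-differential privacy to edge-differential privacy for graph analytics. Proc. ACM Manag. Data 3(6), 2025. arXiv:2511.20125.

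[15] P. Jain, A. Smith, C. Wagaman. Time-aware projections: truly node-private graph statistics under continual observation. IEEE S&P 2024.

[16] S. Kasiviswanathan, K. Nissim, S. Raskhodnikova, A. Smith. Analyzing graphs with node differential privacy. TCC 2013.

[17] D. Kleitman, K. Winston. On the number of graphs without 4-cycles. Discrete Mathematics, 1982.

[18] B. Lin. The parameterized complexity of the $k$-biclique problem. JACM, 2018.

[19] E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. STOC 2025.

[20] P. Manurangsi, A. Rubinstein, T. Schramm. The strongish planted clique hypothesis and its consequences. ITCS 2021.

[21] S. Raskhodnikova, A. Smith. Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism. FOCS 2016.

[22] H. Sherali, W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math., 1990.
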